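# Cutoff for the block Gibbs sampler and its Haar PX-DA version in Bayesian random intercept probit models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the burn-in time of Wang and Roy's two-block Gibbs sampler, and of its Haar PX-DA version, for the random intercept probit model with unknown variance. The number $q$ of clusters grows, while cluster sizes and covariates stay bounded. We assume that the data are far from complete separation, and that the limiting log-likelihood has a single, nondegenerate stationary point and increases away from its best fit with zero variance. These assumptions hold almost surely in the correctly specified balanced one-way model with positive variance and at least two observations per cluster. We prove that both chains have a cutoff with a bounded window. Over starting points in a large fixed box, with random effects not collectively near zero, the worst total variation distance after $m$ iterations is $2\Phi(\lambda^{m-m_q})-1+o(1)$, where $m_q\sim \log q/\{2\log(1/\lambda)\}$. The rate $\lambda$ is a squared canonical correlation, defined through single-cluster integrals and bounded away from one. The Haar step makes a rank-one correction to the operator that determines $\lambda$.

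***key words:*** Burn-in, Convergence complexity, Cutoff, Data augmentation, GLMM, Haar PX-DA algorithm, Markov chains

## 1 Introduction

Binary responses often come in small groups, such as litters, families or the visits of one patient. A standard generalized linear mixed model (GLMM) for such data is the random intercept probit model. Given the random effects, the responses are independent, with

$$P(Y_{ki}=1\mid\beta,u)=\Phi(x_{ki}^T\beta+u_k),\qquad u_k\overset{\text{iid}}{\sim}N(0,1/\tau), \tag{1}$$

for $i=1,\dots,n_k$ and $k=1,\dots,q$. Here $\beta\in\mathbb R^p$. We write $n=\sum_kn_k$, $\sigma^2=1/\tau$, $\theta=(\beta,\tau)$ and $\eta=(\beta,u)$. The prior is

$$\pi(\beta,\tau)\propto\tau^{a-1}e^{-b\tau},\qquad\text{where } a<b=0\ \text{ or }\ b>0 . \tag{2}$$

Using the data augmentation (DA) of Albert and Chib (1993), Wang and Roy (2018) built a two-block Gibbs sampler for probit mixed models. They also built a Haar parameter expanded (PX-DA) version, following Liu and Wu (1999) and Hobert and Marchev (2008), and gave conditions for geometric ergodicity of both. In model (1), their conditions A2 and B4 fail as soon as one cluster has only successes or only failures. This is almost certain when there are many small clusters. Moreover, geometric ergodicity does not say how long the chain must be run, or how much the Haar step saves. We answer these two questions as $q\to\infty$.

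Several related bounds are known. Qin and Hobert (2019) and Ascolani and Zanella (2025) study the Albert–Chib chain in high dimensions, with the prior variance held fixed. Jin and Hobert (2022) allow unknown variances, for Gaussian responses.

The closest work concerns hierarchical models with general likelihoods. Ascolani and Zanella (2024) obtain bounded mixing times from warm starts when the random effects are drawn exactly from their conditional distribution given $\theta$. That chain reduces to one of fixed dimension. Ascolani, Roberts and Zanella (2024) treat Metropolis-within-Gibbs updates by conductance, from warm or specially constructed starts. In Wang and Roy's samplers every cluster remembers its previous state, so the reduction is unavailable. We also allow deterministic starts far from the posterior.

Cutoff, an abrupt fall of the distance to stationarity, is known for some conjugate Gibbs samplers (Diaconis, Khare and Saloff-Coste, 2008) and for some samplers with log-concave targets (Pedrotti and Salez, 2025). The posterior here is neither conjugate nor log-concave.

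Our first contribution is a cutoff theorem for the block Gibbs sampler, with its leading constant and limiting profile, for the worst start in a large box. The second is the same theorem for the Haar PX-DA algorithm, with a comparison of the two rates. Both require conditions C1–C4 of section 2. Our third contribution is to verify all four conditions for the balanced one-way model. For correctly specified models with covariates we verify all but C4, the uniqueness of the stationary point.

The proofs follow a deterministic recursion for the laws of the individual clusters. Tracking a deterministic limit is a known route to cutoff when that limit has finite dimension (Levin, Luczak and Peres, 2010; Barrera and Jara, 2020). We also use the free energy of Neal and Hinton (1998) and a coupling in the style of Sznitman (1991). The link between convergence rates and maximal correlation is due to Liu, Wong and Kong (1994), and its Gaussian approximation was studied by Sahu and Roberts (1999).

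Section 2 gives the conditions and their consequences for the posterior. Section 3 recalls the sampler. Sections 4 and 5 state the cutoff theorems, and section 6 discusses their scope. The proofs are in the appendices.

## 2 Propriety and normal approximation of the posterior

Let $X_k$ have rows $x_{ki}^T$, and let $\phi$ be the standard normal density. The likelihood of cluster $k$ and the average log-likelihood are

$$L_k=\int\prod_{i=1}^{n_k}\Phi\{(2y_{ki}-1)(x_{ki}^T\beta+\sigma z)\}\,\phi(z)\,dz,\qquad \ell_q=\frac1q\sum_{k=1}^q\log L_k .$$

We regard them as functions of $\theta$, or of $(\beta,\sigma^2)\in\mathbb R^p\times[0,\infty)$. Limits are taken as $q\to\infty$, with $p$, $a$ and $b$ fixed. The data are treated as nonrandom and need not come from the model.

**(C1)** For a fixed $N$, we have $n_k\le N$ and $|x_{ki}|\le N$. The empirical distribution of the triples $\omega_k=(n_k,X_k,y_k)$ converges weakly to a distribution $w$ whose support contains every $\omega_k$.

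Under C1, $\ell_q$ and its derivatives converge locally uniformly to a function $\ell$ and its derivatives.

**(C2)** There is $c_0>0$ such that, for all large $q$ and every $\beta$:

- (i) at least $c_0q$ clusters contain a success $i$ and a failure $j$ with $x_{ki}^T\beta\le x_{kj}^T\beta$;
- (ii) at least $c_0q$ clusters contain an observation with $(2y_{ki}-1)x_{ki}^T\beta\le-c_0|\beta|$.

Condition C2 permits a large fraction of clusters with constant responses. It implies that $\ell$ has a unique maximizer $\beta^\circ$ on the boundary $\sigma=0$.

**(C3)** We have $\partial\ell/\partial\sigma^2>0$ at $(\beta^\circ,0)$, and the Hessian of $\ell$ is nonsingular at its global maximizers.

**(C4)** The function $\ell$ has only one stationary point with $\sigma>0$.

**Theorem 1.** *Assume C1–C4. For large $q$ the posterior is proper, and $\ell_q$ has a unique maximizer $\hat\theta=(\hat\beta,\hat\tau)$, which converges to the stationary point of $\ell$. Let $J=-q\nabla_\theta^2\ell_q(\hat\theta)$. Then $J/q$ has a positive definite limit, and the total variation distance between the posterior of $\theta$ and $N(\hat\theta,J^{-1})$ tends to zero.*

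This is a routine Laplace approximation, recorded for later use. The next result verifies the conditions.

**Theorem 2.** *Let the pairs $(n_k,X_k)$ be iid and bounded, with $P(n_k\ge2)>0$ and $E(X_k^TX_k)$ nonsingular. Let the responses follow (1) with parameters $\beta_0$ and $\sigma_0>0$. Then C1–C3 hold almost surely, and the true parameter is the unique maximizer of $\ell$. If all clusters have the same size and the only covariate is the intercept, then C4 also holds.*

Both theorems are proved in Appendix A.

## 3 The two-block Gibbs sampler

Let $\mathrm{TN}(\mu,y)$ be the $N(\mu,1)$ distribution truncated to $(0,\infty)$ if $y=1$, and to $(-\infty,0]$ if $y=0$. Put

$$V_k=I+\mathbf 1\mathbf 1^T/\tau,\qquad G=\sum_kX_k^TV_k^{-1}X_k .$$

Wang and Roy's sampler alternates between the blocks $(v,\tau)$ and $\eta$, where $v$ is the vector of latent responses. For model (1) it takes the following form.

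**Algorithm 1** (one iteration from $\eta=(\beta,u)$).

1. Independently draw $\tau\sim\mathrm{Gamma}(a+q/2,\ b+|u|^2/2)$ and $v_{ki}\sim\mathrm{TN}(x_{ki}^T\beta+u_k,\ y_{ki})$.
2. Draw $\beta'\sim N(G^{-1}\sum_kX_k^TV_k^{-1}v_k,\ G^{-1})$. Then independently draw
$$u_k'\sim N\left(\frac{\mathbf 1^T(v_k-X_k\beta')}{n_k+\tau},\ \frac1{n_k+\tau}\right).$$

Let $K$ be the transition kernel from $\eta$ to $\eta'=(\beta',u')$. We write $\pi$ for the posterior of $(\theta,u,v)$ and for its marginals. Under $\pi$, given $\theta$, the pairs $(u_k,v_k)$ are independent, with densities

$$\pi_k^\theta(u,v)\propto\exp\{-\tfrac12\tau u^2-\tfrac12|v-X_k\beta-u\mathbf 1|^2\}$$

for $v$ in the orthant determined by $y_k$. Put $\pi_k=\pi_k^{\hat\theta}$, and let $s_k$ be $\nabla_\theta\log\pi_k^\theta$ at $\hat\theta$. Thus $s_k=(s_{k\beta},s_{k\tau})$ is the centered version of

$$\big(X_k^T(v-X_k\hat\beta-u\mathbf 1),\ -u^2/2\big).$$

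Norms $\|\cdot\|_\gamma$ of functions on one cluster, and their conditional expectations, refer to $\pi_k$. For centered $f(u)$, put $T_kf=E(f\mid v)$, and let $\lambda_0=\max_k\|T_k\|^2$. This would be the convergence rate if $\theta$ were held at $\hat\theta$.

## 4 Cutoff for the block Gibbs sampler

Let $\mathcal H$ be the space of additive statistics

$$A=d^T(\theta-\hat\theta)+\sum_kf_k(u_k,v_k),$$

where $d\in\mathbb R^{p+1}$ and each $f_k\in L^2(\pi_k)$ is centered. Give it the Hilbert norm

$$\|A\|^2=h^TJh+\sum_k\|f_k\|_2^2,\qquad h=h(A)=J^{-1}\Big\{d+\sum_k\pi_k(f_ks_k)\Big\}. \tag{3}$$

This is the large-sample approximation to the posterior variance of $A$. Let $\mathcal H_1$ consist of the statistics that depend only on $\eta$, and $\mathcal H_2$ of those that depend only on $(v,\tau)$. Denote the orthogonal projections onto them by $P_1$ and $P_2$. Define

$$\lambda=\sup\{\langle A,B\rangle^2:\ A\in\mathcal H_1,\ B\in\mathcal H_2,\ \|A\|=\|B\|=1\}. \tag{4}$$

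This number depends on the data and on $q$, but not on $a$ or $b$.

We consider the starting points

$$\mathcal S_R=\{\eta:\ |\beta|\le R,\ \max_k|u_k|\le R,\ |u|^2/q\ge1/R\}.$$

The last restriction keeps the first draw of $\tau$ from diverging with $q$. Put

$$d_R(m)=\sup_{\eta\in\mathcal S_R}\|K^m(\eta,\cdot)-\pi\|_{\rm TV},\qquad t_q=\frac{\log q}{2\log(1/\lambda)} .$$

**Theorem 3.** *Assume C1–C4. Then $\lambda$ is bounded away from $0$ and $1$ for large $q$. For every sufficiently large fixed $R$, there are real numbers $m_q=\{1+o(1)\}t_q$ such that*

$$\sup_{m\ge0}\Big|\,d_R(m)-\big\{2\Phi(\lambda^{m-m_q})-1\big\}\Big|\longrightarrow0 .$$

*Moreover, $m_q\le t_q+O(1)$. If $w$ has finite support, then $m_q=t_q+O(1)$.*

The proof occupies Appendices B–E.

**Remark 1.** For each $\varepsilon>0$, the distance falls from $1-\varepsilon$ to $\varepsilon$ in a number of iterations that does not grow with $q$. Thus $t_q+O(1)$ iterations suffice from every start in $\mathcal S_R$, and the leading constant cannot be improved. The support of $w$ is finite when the covariates are categorical.

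## 5 The Haar PX-DA algorithm

Let $\mathrm{RSS}=\min_\beta\sum_k(v_k-X_k\beta)^TV_k^{-1}(v_k-X_k\beta)$. This is the quantity $v^TM_1v$ of Wang and Roy.

**Algorithm 2.** Between the two steps of Algorithm 1, draw $g^2\sim\mathrm{Gamma}(n/2,\mathrm{RSS}/2)$ with $g>0$, and replace $v$ by $gv$.

The added step is reversible with respect to the posterior of $(v,\tau)$ (Hobert and Marchev, 2008). The score for rescaling $v_k$ is

$$z_k^\theta(v)=v^TV_k^{-1}(v-X_k\beta)-n_k .$$

It has mean zero under $\pi_k^\theta$, because rescaling preserves the orthant. Put $z_k=z_k^{\hat\theta}$ and

$$\mathcal H_2^*=\Big\{B\in\mathcal H_2:\ \sum_k\pi_k(f_kz_k)=0\Big\},$$

where the $f_k$ are the cluster terms of $B$. Let $P_2^*$ be the projection onto $\mathcal H_2^*$. Define $\lambda^*$ by (4), with $\mathcal H_2^*$ in place of $\mathcal H_2$.

**Theorem 4.** *Assume C1–C4. Then Theorem 3 holds for Algorithm 2, with $\lambda^*$ in place of $\lambda$. Furthermore,*

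$$\max\Big\{\lambda_0-o(1),\ 1-\frac{2\hat\tau^2}{q(J^{-1})_{\tau\tau}}\Big\}\le\lambda^*\le\lambda . \tag{5}$$

*The last inequality is strict if and only if $\lambda$ is a simple eigenvalue of $P_1P_2$ on $\mathcal H_1$ and its eigenvector $A$ satisfies $P_2A\notin\mathcal H_2^*$.*

Theorem 2 now gives a result with no assumption on the likelihood surface.

**Corollary 1.** *Let the data follow the balanced one-way probit model, with a fixed cluster size of at least two and $\sigma_0>0$. Fix a prior (2), a sufficiently large $R$ and $\varepsilon\in(0,1)$. Almost surely, the number of iterations needed to reach distance $\varepsilon$ from every start in $\mathcal S_R$ is*

$$\frac{\log q}{2\log(1/\lambda)}+O(1)\quad\text{for Algorithm 1},\qquad\frac{\log q}{2\log(1/\lambda^*)}+O(1)\quad\text{for Algorithm 2}.$$

**Remark 2.** To leading order, the Haar step multiplies the burn-in by $\log\lambda/\log\lambda^*$. By (5), it cannot overcome slow mixing within clusters or weak information about $\tau$. The second lower bound equals $1-2/(q\,\mathrm{se}^2)$, where $\mathrm{se}$ is the usual standard error of $\log\hat\tau$.

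## 6 Discussion

Under C1–C4, we have found the burn-in of both of Wang and Roy's algorithms, in a regime that their drift analysis does not cover. The results concern one variance component and clusters of bounded size. They describe the worst start in $\mathcal S_R$, and particular starts may converge sooner.

We do not know whether C4 holds for every correctly specified model with covariates or unequal cluster sizes. It concerns a function of only $p+1$ variables, so it can be examined numerically. Crossed random effects would require a new argument, because our proof uses the conditional independence of the clusters.

# Appendices

Throughout, $c$ and $C$ are positive constants that do not depend on $q$, the cluster, the time or the start. They may depend on $R$, except in Lemmas 1, 2 and 4. We always take $q$ large.

## A Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Every $L_k$ is at most one. A cluster as in C2(i) has

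$$L_k\le\frac1{\sigma\sqrt{2\pi}}\int\Phi(z)\Phi(-z)\,dz,$$

so $L_k\le C/(1+\sigma)$. A cluster as in C2(ii) has

$$L_k\le\Phi\big(-c_0|\beta|/\sqrt{1+\sigma^2}\big)\le C(1+\sigma)/(1+|\beta|).$$

Averaging the two resulting bounds on $\ell_q$, with weights $2/3$ and $1/3$, gives

$$\ell_q\le C-\tfrac13c_0\log\{(1+\sigma)(1+|\beta|)\}. \tag{6}$$

The same bound holds for $\ell$. Also, C2(ii) gives $\sum_kX_k^TX_k\succeq c_0^3qI$, so $\ell$ is strictly concave on $\sigma=0$.

Hence $\ell$ attains its maximum. The maximizer is interior by C3, unique by C4, and has a negative definite Hessian. Locally uniform convergence and (6) give the claims about $\hat\theta$ and $J$.

The prior on $\sigma$ has finite mass on $(0,1]$ and a polynomially bounded density on $[1,\infty)$. By (6), the posterior is therefore proper, with exponentially small mass outside a large compact subset of $\mathbb R^p\times[0,\infty)$. By uniform convergence, the same holds outside any neighborhood of the maximizer. On a small neighborhood $\ell_q$ is uniformly strongly concave. Taylor expansion and dominated convergence give the normal approximation. ∎

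*Proof of Theorem 2.* Condition C1 is the almost sure convergence of empirical distributions. Given the covariates, every response pattern has probability at least $c$. So, for small $c_0$, the events in C2 have probability at least $2c_0$, uniformly in $\beta$. They are Boolean combinations of boundedly many half-spaces. The uniform law of large numbers for Vapnik–Chervonenkis classes gives C2.

The marginal success probabilities determine $\beta/\sqrt{1+\sigma^2}$. With this vector fixed, the probability of two successes in a cluster has a strictly positive derivative in the latent correlation $\sigma^2/(1+\sigma^2)$. So the parameter is identifiable and its Fisher information is nonsingular. The true parameter is therefore the unique maximizer of $\ell$, and it is nondegenerate.

The marginal probit model is correctly specified, so $\beta^\circ=\beta_0/\sqrt{1+\sigma_0^2}$. Let $\varepsilon_i$ be the derivative of $\log\Phi\{(2y_{ki}-1)t\}$ at $t=x_{ki}^T\beta^\circ$. Direct differentiation at $(\beta^\circ,0)$ gives

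$$2\,\frac{\partial\log L_k}{\partial\sigma^2}=\sum_{i\ne j}\varepsilon_i\varepsilon_j-\sum_i\varepsilon_i\,x_{ki}^T\beta^\circ .$$

Given the covariates, $\varepsilon_i$ is a centered, increasing, affine function of $y_{ki}$. Responses in a cluster are positively correlated. The expectation is thus positive, and C3 holds.

Finally, consider the balanced one-way model with cluster size $N$. Let $p(j\mid t)$ be the $\mathrm{Binomial}(N,\Phi(t))$ probability of $j$. Let $\phi_\theta$ be the $N(\beta,\sigma^2)$ density, and put $p_\theta(j)=\int p(j\mid t)\phi_\theta(t)\,dt$. For a stationary point $\theta$, define

$$F(t)=\sum_{j=0}^N\Big\{\frac{p_{\theta_0}(j)}{p_\theta(j)}-1\Big\}p(j\mid t).$$

Normalization and the two score equations say that $\int t^iF\phi_\theta\,dt=0$ for $i=0,1,2$. If $F\not\equiv0$, then $F$ has at least three sign changes.

Now $F$ is $\Phi(-t)^N$ times a polynomial in $\Phi(t)/\Phi(-t)$. By Descartes' rule, the sequence $p_{\theta_0}(j)-p_\theta(j)$ then has at least three sign changes. However, $\phi_{\theta_0}-\phi_\theta$ has at most two. Integration against the totally positive binomial kernel cannot increase their number (Karlin, 1968). Hence $F\equiv0$, so $p_\theta=p_{\theta_0}$ and $\theta=\theta_0$. ∎

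## B Two lemmas

From now on C1–C4 hold. We treat the algorithms together, taking $g=1$ in Algorithm 1.

The update of one cluster depends on the other clusters only through the *control* $\zeta=(\beta,\xi)$, where $\xi=(\tau,g,\beta')$. It consists of the moves $u\to v\to v'=gv\to u'$. Put $\hat\xi=(\hat\tau,1,\hat\beta)$ and $\hat\zeta=(\hat\beta,\hat\xi)$.

We generate each $v_i$ from a uniform variable by the quantile transform, and $u'$ from a standard normal variable. The law $\mathrm{TN}(\mu,y)$ is stochastically increasing in $\mu$, while its translate by $-\mu$ is stochastically decreasing. Its quantiles are therefore 1-Lipschitz in $\mu$. For two updates with the same noise and with controls in a compact set, it follows that

$$\begin{aligned}|u'|&\le\frac{gN}{N+\tau}|u|+Y,\\ |u'-\tilde u'|&\le\frac{gN}{N+\tau}|u-\tilde u|+|\zeta-\tilde\zeta|\,(C|\tilde u|+Y).\end{aligned} \tag{7}$$

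Also $|v|\le C|u|+Y$ and $|v-\tilde v|\le C(|u-\tilde u|+|\zeta-\tilde\zeta|)$. Here $Y$ depends only on the noise, and its sub-Gaussian norm $\|Y\|_{\rm sg}=\inf\{t>0:Ee^{Y^2/t^2}\le2\}$ is bounded.

**Lemma 1.** *There are $\gamma>2$ and $\varepsilon_0>0$ such that the following hold for controls within $\varepsilon_0$ of $\hat\zeta$. Densities are taken relative to the marginals of $\pi_k$.*

*(a) The operator $T_k$ is compact, and $\|T_k\|^2\le N/(N+\hat\tau)$. Its norm is a continuous function of $(\omega_k,\hat\theta)$.*

*(b) Let $u$ have density $1+\chi$, with $\chi\in L^2$. The densities of $v'$ and $u'$ are affine in $\chi$. They and their first two derivatives in $\zeta$ have $L^\gamma$ norm at most $C(1+\|\chi\|_2)$. In particular, the density $1+\chi'$ of $u'$ satisfies, in $L^\gamma$,*

$$\chi'=T_k^*T_k\chi+U_k(\zeta-\hat\zeta)+O\big\{|\zeta-\hat\zeta|\,(|\zeta-\hat\zeta|+\|\chi\|_2)\big\}, \tag{8}$$

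*where the linear maps $U_k$ are uniformly bounded.*

*(c) Let $u$ and $\tilde u$ be within $\varepsilon_0$, in $\|\cdot\|_{\rm sg}$, of a variable $u^*\sim\pi_k$. Then the densities of $u'$ and $\tilde u'$ differ in $L^2$ by at most $C(\|u-\tilde u\|_{\rm sg}+|\zeta-\tilde\zeta|)$.*

Related compactness results appear in Chakraborty and Khare (2017). Part (c) is in the spirit of the Orlicz–Wasserstein regularization of Altschuler and Chewi (2024).

*Proof.* The law of $v$ is $N(X_k\hat\beta,V_k)$ restricted to a convex set. The inequality of Brascamp and Lieb (1976) therefore gives $\mathrm{Var}\,F(v)\le E(\nabla F^TV_k\nabla F)$. Since $\nabla T_kf=\mathrm{Cov}(f,u\mid v)\mathbf 1$,

$$\|T_kf\|_2^2\le\frac{\mathbf 1^TV_k\mathbf 1}{n_k+\hat\tau}\,E\,\mathrm{Var}(f\mid v)=\frac{n_k}{\hat\tau}\big(\|f\|_2^2-\|T_kf\|_2^2\big).$$

This proves the norm bound.

Let $\bar v$ be the conditional mode of $v$ given $u$, and $\bar u$ the conditional mean of $u$ given $v$. By Mills' inequality, the Lebesgue densities satisfy

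$$\pi_k(u\mid v)\,\pi_k(v\mid u)\le C(1+|u|)^N\exp\{-\tfrac12(u-\bar u)^2-\tfrac12|v-\bar v|^2\}.$$

We have $|\bar v_i|\le|u|+C$, and so

$$|u|\le|u-\bar u|+\frac N{N+\hat\tau}|u|+C|v-\bar v|+C .$$

With $W=1+u^2+|v|^2$, it follows that

$$\pi_k(u\mid v)\,\pi_k(v\mid u)\le Ce^{-cW}. \tag{9}$$

On Lebesgue $L^2$ spaces, conditional expectation is represented by the square root of the left side of (9). It is therefore Hilbert–Schmidt, and continuous in $(\omega_k,\hat\theta)$ by dominated convergence. This completes (a).

Let $\Gamma_\zeta(u,v)$ be the density of $v'$ given $u$, relative to $\pi_k(dv)$. Let $\tilde\Gamma_\zeta$ be the density of $u'$ given $v'$, relative to $\pi_k(du)$. At $\hat\zeta$ both equal $\Gamma=\pi_k(u,v)/\{\pi_k(u)\pi_k(v)\}$. We have $\Gamma\le e^{CW}$, and (9) bounds $\Gamma^2\pi_k(u)\pi_k(v)$.

The first two $\zeta$-derivatives of $\log\Gamma_\zeta$ and $\log\tilde\Gamma_\zeta$ are at most $CW$ in absolute value. So both kernels and their first two derivatives are bounded by $CW^2e^{C\varepsilon_0W}\Gamma$. This bound lies in $L^\gamma$ of the product of the marginals if $\varepsilon_0$ and $\gamma-2$ are small. The Cauchy–Schwarz inequality gives (b).

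For (c), put $\Delta=\max(|u-u^*|,|\tilde u-u^*|)$. We have $|\partial_u\log\Gamma_\zeta|\le C\sqrt W$. On the segment between $(u,\zeta)$ and $(\tilde u,\tilde\zeta)$, the gradient of $\Gamma_\zeta(u,v)$ is thus bounded by

$$Ce^{C\Delta^2}e^{cW(u^*,v)/4}\,\Gamma(u^*,v),$$

with $c$ as in (9). Consequently,

$$\|\Gamma_\zeta(u,\cdot)-\Gamma_{\tilde\zeta}(\tilde u,\cdot)\|_2\le\bar\Gamma(u^*)\,e^{C\Delta^2}\big(|u-\tilde u|+|\zeta-\tilde\zeta|\big),$$

where $E\bar\Gamma(u^*)^2\le C$. For small $\varepsilon_0$, the factor $e^{C\Delta^2}$ has a bounded fourth moment. Hölder's inequality proves the bound for the densities of $v'$. Applying the second kernel proves it for $u'$. ∎

For $A\in\mathcal H$, put $\varphi_k(A)=f_k+h(A)^Ts_k$. The identity of Louis (1982) reads

$$J+\sum_k\mathrm{Var}(s_k)=\mathcal I:=\mathrm{diag}\Big(\sum_kX_k^TX_k,\ \frac q{2\hat\tau^2}\Big).$$

Together with (3), it gives

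$$\begin{aligned}\langle A,B\rangle&=d(B)^Th(A)+\sum_k\pi_k\{f_k(B)\varphi_k(A)\},\\ d(A)&=\mathcal Ih(A)-\sum_k\pi_k\{\varphi_k(A)s_k\}.\end{aligned} \tag{10}$$

**Lemma 2.** *(a) The quantities $h_\beta(A)$ and $\chi_k=E\{\varphi_k(A)\mid u\}$ depend only on $P_1A$. Any vector $h_\beta$ and any centered $\chi_k\in L^2$ arise from a unique $A\in\mathcal H_1$, and*

$$\|A\|^2\asymp q|h_\beta|^2+\sum_k\|\chi_k\|_2^2 .$$

*The same holds for $h_\tau$ and $E(\varphi_k\mid v)$, with $P_2$ and $\mathcal H_2$.*

*(b) We have $c\le1-2\hat\tau^2/\{q(J^{-1})_{\tau\tau}\}\le\lambda^*\le\lambda\le1-c$.*

*Proof.* Since $J\asymp qI$, we have $\|A\|^2\asymp|d|^2/q+\sum_k\|f_k\|_2^2$. By (10), the quantities in (a) describe the functional $\langle A,\cdot\rangle$ on $\mathcal H_1$ or on $\mathcal H_2$. The Riesz representation theorem gives (a).

Let $A\in\mathcal H_1$ and $B\in\mathcal H_2$. The vectors $d(A)$ and $d(B)$ have disjoint supports, and

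$$\|f_k(A)-f_k(B)\|_2^2\ge(1-\|T_k\|^2)\|f_k(A)\|_2^2 .$$

Thus $\|A-B\|\ge c\|A\|$, and $\lambda\le1-c$. Clearly $\lambda^*\le\lambda$.

Next take $B=\tau-\hat\tau\in\mathcal H_2^*$ and $A=\mathcal I_{\tau\tau}^{-1}\sum_ks_{k\tau}\in\mathcal H_1$. Then $\|B\|^2=(J^{-1})_{\tau\tau}$ and $\|A-B\|^2=\mathcal I_{\tau\tau}^{-1}$. This gives the stated lower bound on $\lambda^*$. That bound is at least

$$1-J_{\tau\tau}/\mathcal I_{\tau\tau}=\mathcal I_{\tau\tau}^{-1}\sum_k\mathrm{Var}(s_{k\tau})\ge c .\qquad ∎$$

Let $Z\in\mathcal H_2$ be defined by $h_\tau(Z)=0$ and $E\{\varphi_k(Z)\mid v\}=z_k$. Then $\|Z\|\asymp\sqrt q$, and $\mathcal H_2^*=\mathcal H_2\cap Z^\perp$ by (10).

On $\mathcal H_1$, let $\mathcal K=P_1P_2$ for Algorithm 1 and $\mathcal K=P_1P_2^*$ for Algorithm 2. This operator is self-adjoint and nonnegative. Below, $K$ is the kernel of the algorithm under study and $\lambda=\|\mathcal K\|$. We use the normalized norm $|A|=\|A\|/\sqrt q$.

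## C A deterministic recursion

Let $t_k(u,v)$ collect $u^2$, $|v|^2$, $X_k^Tv$ and, for $j\le N$, the quantities

$$1_{\{n_k=j\}}(\mathbf 1^Tv)^2,\qquad1_{\{n_k=j\}}(\mathbf 1^Tv)X_k^T\mathbf 1 .$$

Put $S=q^{-1}\sum_kt_k(u_k,v_k)$, with $v$ taken before rescaling. An iteration produces $\xi=H(S,e)$. Here $e$ collects $b/q$ and the gamma and normal variables used to draw $\xi$, shifted and scaled so that $E|e|\le Cq^{-1/2}$. The value $H(S,0)$ is given by

$$\tau=q/|u|^2,\qquad g=(n/\mathrm{RSS})^{1/2}\ \text{ or }\ 1,\qquad\beta'=gG^{-1}\sum_kX_k^TV_k^{-1}v_k .$$

The first two derivatives of $H$ are uniformly bounded when $S$ is bounded, $e$ is small, and $|u|^2/q$ and $\mathrm{RSS}/q$ are bounded below. At the expected values $ES$ used below, the last requirement holds because $\mathrm{RSS}\ge c\sum_k\mathrm{tr}\,\mathrm{Var}(v_k)\ge cq$.

Let $\mathcal C_R$ be the class of initial laws under which $\beta$ is nonrandom, the $u_k\in[-R,R]$ are independent, and $P(\eta\in\mathcal S_R)\ge1-1/q$. It contains the point masses in $\mathcal S_R$, so

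$$d_R(m)\le\sup_{\nu\in\mathcal C_R}\|\nu K^m-\pi\|_{\rm TV}\le d_R(m)+1/q . \tag{11}$$

Fix $\nu\in\mathcal C_R$. A *path* is a sequence $\xi_m=(\tau_m,g_m,\beta_m)$, $m\ge1$. Given a nonrandom path, update each cluster at step $m$ with the control $\zeta_m=(\beta_{m-1},\xi_m)$, where $\beta_0$ is the starting value. The clusters then remain independent. Write $u_{k,m}[\xi]$ for the result of step $m$, and $S_m[\xi]$ for the statistic formed during that step. The latter depends only on $\xi_1,\dots,\xi_{m-1}$. The *defects* of the path are

$$r_m[\xi]=\xi_m-H(ES_m[\xi],0).$$

Let $\bar\xi$ be the path whose defects all vanish.

**Lemma 3.** *The path $\bar\xi$ stays in a compact subset of $(0,\infty)^2\times\mathbb R^p$ that does not depend on $q$ or $\nu$. For every $\varepsilon>0$ there is $T$ with the following property. For all large $q$ and all $\nu\in\mathcal C_R$, there is $T_0\le T$ such that $|\bar\zeta_{T_0}-\hat\zeta|\le\varepsilon$ and each $u_{k,T_0-1}[\bar\xi]$ is within $\varepsilon$, in $\|\cdot\|_{\rm sg}$, of a variable with law $\pi_k$.*

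*Proof.* We omit the bars, and write $\mu_{k,m}$ for the law of $u_{k,m}$.

*Step 1: the free energy decreases.* Put

$$F(\theta,\mu)=\frac1q\sum_k\mathrm{KL}\{\mu_k\,\|\,\pi_k^\theta(du)\}-\ell_q(\theta),$$

and define $\tilde F$ in the same way for laws of the $v_k$. Let $F_m=F\{(\beta_m,\tau_m),\mu_m\}$. The first control lies in a compact set, and each $\mu_{k,1}$ has a bounded Lebesgue density and a bounded second moment. Hence $F_1\le C$.

Let $\kappa(x)=x-1-\log x$ and $m\ge2$. Up to terms free of $\tau$,

$$F=-\tfrac12\log\tau+\frac\tau{2q}\sum_k\mu_k(u^2).$$

The update of $\tau$ minimizes this expression and lowers $F$ by $\frac12\kappa(\tau_{m-1}/\tau_m)$. The moves $u\to v$ and $v'\to u'$ cannot raise the free energy, by the data processing inequality.

Write $|x|_k^2=x^TV_k^{-1}x$. As a function of $(g,\beta')$, the value of $\tilde F$ at the laws of $gv_k$ is a constant plus

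$$-\frac nq\log g+\frac1{2q}\sum_kE|gv_k-X_k\beta'|_k^2 .$$

The recursion minimizes this over $\beta'$, and also over $g$ for Algorithm 2. The decrease is

$$\frac nq\kappa(1/g_m)+\frac1{2q}\sum_kE\big|(1-g_m)v_k-X_k(\beta_{m-1}-\beta_m)\big|_k^2 .$$

Thus $0\le-\ell_q(\beta_m,\tau_m)\le F_m\le C$, and the decreases have a bounded sum. By (6), $|\beta_m|\le C$ and $\tau_m\ge c$. Also $c\le g_m\le C$. The average second moment of the $u_{k,m-1}$ equals $1/\tau_m$, so that of the $v_k$ is bounded.

Call step $m\ge2$ *$\epsilon$-quiet* if

$$|\log(\tau_m/\tau_{m-1})|+|g_m-1|+|\beta_m-\beta_{m-1}|\le\epsilon .$$

The formulas for the decreases, and $G\succeq cqI$, show that at most $C(\epsilon)$ steps are not $\epsilon$-quiet.

*Step 2: the variance stays away from zero.* We have

$$\frac1{\tau_{m+1}}=\frac1q\sum_k\left[\frac1{n_k+\tau_m}+\frac{E\{\mathbf 1^T(v_k'-X_k\beta_m)\}^2}{(n_k+\tau_m)^2}\right]. \tag{12}$$

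In particular, $\tau_{m+1}\le\tau_m+N$.

Suppose step $m$ is $\epsilon$-quiet. Let $v_{ki}^\circ\sim\mathrm{TN}(x_{ki}^T\beta_m,y_{ki})$ use the same noise. Then

$$q^{-1}\sum_kE|v_k'-v_k^\circ|^2\le C(\epsilon^2+1/\tau_m).$$

The equation defining $\beta_m$ is $\sum_kX_k^TV_k^{-1}(Ev_k'-X_k\beta_m)=0$. It follows that the $\beta$-gradient of $\ell_q$ at $\beta_m$ and $\sigma=0$ is $O(\epsilon+\tau_m^{-1/2})$. So $\beta_m$ is close to $\beta^\circ$ when $\epsilon$ is small and $\tau_m$ and $q$ are large.

At $\sigma=0$,

$$2\,\partial\log L_k/\partial\sigma^2=E\{\mathbf 1^T(v_k^\circ-X_k\beta_m)\}^2-n_k .$$

By (12), $\tau_m^2(1/\tau_{m+1}-1/\tau_m)$ is then close to $2\,\partial\ell/\partial\sigma^2$ at $(\beta^\circ,0)$, which is positive by C3. Above a fixed threshold, $\tau$ can therefore increase only after a step that is not quiet, and then by at most $N$. Hence $\sup_m\tau_m\le C$.

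*Step 3: convergence.* For some $\alpha<1$, the factor $g_mN/(N+\tau_m)$ is at most $\alpha$ at all but boundedly many steps. By (7), $\sup_{k,m}\|u_{k,m}\|_{\rm sg}\le C$.

Within the first $L\{C(\epsilon)+2\}$ steps there are $L$ consecutive $\epsilon$-quiet steps. Let $T_0$ be the last of them, and let $\theta=(\beta,\tau)$ be the parameter at the first. Run beside each cluster a copy with law $\pi_k^\theta$ and constant control $(\beta,\tau,1,\beta)$. The copy is stationary. By (7), its sub-Gaussian distance from $u_{k,T_0-1}$ is at most $C(\alpha^L+L\epsilon)$.

The derivatives of the log-likelihood are

$$\nabla_\beta\ell_q=\frac1q\sum_kX_k^TV_k^{-1}\{\pi_k^\theta(v)-X_k\beta\},\qquad2\,\partial_\tau\ell_q=\frac1\tau-\frac1q\sum_k\pi_k^\theta(u^2).$$

The equations defining $\xi_{T_0}$ therefore give $|\nabla\ell_q(\theta)|\le C(\alpha^L+L\epsilon)$. Choose $L$ large and then $\epsilon$ small. By compactness and C4, $\theta$ is as close to $\hat\theta$ as we wish. Repeating the comparison with $\hat\theta$ in place of $\theta$ proves the lemma. ∎

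Consider a state consisting of $\beta$ and densities $1+\chi_k$ for the $u_k$. By Lemma 2(a), we may identify it with the element $A\in\mathcal H_1$ for which

$$h_\beta(A)=\beta-\hat\beta,\qquad E\{\varphi_k(A)\mid u\}=\chi_k .$$

Let $\Psi(A,r)$ be the state after one step with defect $r$. The formulas defining $\Psi$ also make sense for signed densities.

**Lemma 4.** *On a fixed neighborhood of $(0,0)$, in the norm $|\cdot|$, the map $\Psi$ and the control that it uses have bounded first and second derivatives. Moreover, $\Psi(0,0)=0$ and $D_A\Psi(0,0)=\mathcal K$.*

*Proof.* The vector $ES$ is affine in $(\chi_k)$ and smooth in $\beta$, and $H$ is smooth. Apply Lemma 1(b) to each cluster and average the squared bounds over $k$. This gives the derivative bounds. The likelihood equations and $\pi_k(z_k)=0$ give $\Psi(0,0)=0$.

We compute the first-order increments caused by $A\in\mathcal H_1$. That of $\tau$ is $-\hat\tau^2q^{-1}\sum_k\pi_k(\chi_ku^2)$. It equals $h_\tau(A)$, by (10) and $d_\tau(A)=0$. That of the density of $(u_k,v_k)$ is

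$$\chi_k+h(A)^T\{s_k-E(s_k\mid u)\}=\varphi_k(A).$$

If $\dot g$ is the increment of $g$, rescaling adds $\dot gz_k$ to the density of $v_k$. So the increments of $\tau$ and of the laws of the $v_k'$ are those attached by Lemma 2(a) to

$$B=P_2A+\dot gZ\in\mathcal H_2 .$$

Let $h'$ be the increment of $\theta'=(\beta',\tau)$, so that $h'_\tau=h_\tau(B)$. The density of $(u_k',v_k')$ has increment

$$\varphi_k(B)+\{h'-h(B)\}^T\{s_k-E(s_k\mid v)\}.$$

The equation for $\beta'$ can be written as

$$\sum_kX_k^TX_k(\beta'-\hat\beta)=\sum_kEX_k^T(v_k'-X_k\hat\beta-u_k'\mathbf 1).$$

Linearize it, and subtract the $\beta$-component of the second identity in (10) for $B$, where $d_\beta(B)=0$. This leaves

$$\sum_k\{X_k^TX_k-E\,\mathrm{Var}(s_{k\beta}\mid v)\}\,\{h'_\beta-h_\beta(B)\}=0 .$$

The matrix is $G$, which is invertible. Hence $h'=h(B)$, and the new state has increment $P_1B$. This proves the claim for Algorithm 1, where $\dot g=0$.

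For Algorithm 2, the equations for $g$ and $\beta'$ imply $\sum_kEz_k^{\theta'}(v_k')=0$. Subtract $\sum_k\pi_k^{\theta'}(z_k^{\theta'})=0$ and linearize. We obtain

$$\sum_k\pi_k\big[\{\varphi_k(B)-h(B)^Ts_k\}z_k\big]=0 .$$

Thus $B\perp Z$, and $B=P_2^*A$. ∎

Let $\dot\zeta(A)$ be the first-order increment of the control. By (8) and Lemma 4,

$$\chi_k(\mathcal KA)=T_k^*T_k\,\chi_k(A)+U_k\dot\zeta(A),\qquad|\dot\zeta(A)|\le C|A| . \tag{13}$$

In particular, $\mathcal K$ is compact.

Fix a small $\varepsilon$ in Lemma 3, and let $A_m$ be the state along $\bar\xi$ for $m\ge T_0$. Lemma 1(c) shows that $A_{T_0}$ is small in $|\cdot|$, and that the $\chi_{k,T_0}$ are uniformly small. Lemma 4 gives

$$A_{m+1}=\mathcal KA_m+O(|A_m|^2)\ \text{ in }|\cdot|,\qquad\text{and hence}\qquad\|A_m\|\le C\sqrt q\,\lambda^m . \tag{14}$$

Indeed, $|A_m|$ decays geometrically, so $\prod_m(1+C|A_m|/\lambda)$ is bounded. By (8) and Lemma 1(a), there is then $\rho<1$ such that

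$$\max_k\|\chi_{k,m}\|_2+|\bar\zeta_m-\hat\zeta|\le C\rho^m,\qquad\|\chi_{k,m+1}\|_\gamma\le C(\|\chi_{k,m}\|_2+|A_m|). \tag{15}$$

We increase $\rho<1$ below when necessary.

**Lemma 5.** *If two paths have sufficiently small defects up to time $m$, then*

$$|\xi_m-\xi_m'|\le C\sum_{j\le m}\rho^{m-j}\,\big|r_j[\xi]-r_j[\xi']\big| .$$

*Proof.* By (7), up to the bounded time $T_0$, both $ES_j$ and the variables $u_{k,j}$ are Lipschitz functions of the path, the latter in $\|\cdot\|_{\rm sg}$. Induction proves the claim for $m\le T_0$. Lemma 1(c) then bounds the distance between the two states at time $T_0$ by the same sum.

After $T_0$, Lemma 4 shows that near the origin $\Psi$ is a $\rho$-contraction in $A$ and is Lipschitz in $r$. Small defects keep both states in that neighborhood. The control is Lipschitz in $(A,r)$, so the claim follows. ∎

## D Comparison with the Markov chain

Call a sequence $A=A^{(q)}\in\mathcal H$ *regular* if

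$$\|A\|=O(1),\qquad\sum_k\|f_k\|_\gamma^2=O(1),\qquad\max_k\|f_k\|_\gamma\to0 .$$

The projections $P_1$, $P_2$ and $P_2^*$ preserve regularity. Indeed, by Lemma 2(a), they replace $f_k$ by a conditional expectation of $f_k$, plus a term of $L^\gamma$ norm $O(q^{-1/2})$.

Call an array of functions *negligible* if its squared $L^2$ norms sum to $o(1)$. Write $\nu\approx\nu'$ if $\|\nu-\nu'\|_{\rm TV}\to0$.

For regular $A$, define a law $M_A$ as follows. Draw $\delta\sim N(0,J^{-1})$ and set $\theta=\hat\theta+h(A)+\delta$. Then draw the pairs $(u_k,v_k)$ independently, with densities

$$1+\varphi_k(A)+\delta^Ts_k$$

relative to $\pi_k$, up to errors that are uniformly negligible for bounded $\sqrt q\,\delta$. Such probability densities exist: truncate the perturbations at $1/4$ and recenter them. Write $M_A^1$ and $M_A^2$ for the marginal laws of $\eta$ and of $(v,\tau)$.

**Lemma 6.** *If $A\in\mathcal H_1$ is regular, then*

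$$\|M_A^1-\pi\|_{\rm TV}=2\Phi(\|A\|/2)-1+o(1),\qquad M_A^1K\approx M_{\mathcal KA}^1 .$$

*Proof.* Suppose that centered functions $a_k$ satisfy the two $L^\gamma$ conditions above, and that $1+\psi_k$ are probability densities with $\psi_k-a_k$ negligible. Lyapunov's condition holds. Under $\bigotimes_k\pi_k$, the sum $\sum_ka_k$ is therefore asymptotically normal. Also $\max_k|\psi_k|$ and $\sum_k(\psi_k^2-\|a_k\|_2^2)$ tend to zero in probability. Thus

$$\sum_k\log(1+\psi_k)=\sum_ka_k-\tfrac12\sum_k\|a_k\|_2^2+o_P(1). \tag{16}$$

The limit laws of such likelihood ratios have mean one, so the ratios are uniformly integrable. Two laws with the same expansion are consequently close in total variation. Applying this to the marginals, given $\delta$, and using Lemma 2(a), we get

$$M_A^1\approx M_{P_1A}^1,\qquad M_A^2\approx M_{P_2A}^2\qquad\text{for all regular }A . \tag{17}$$

Put $t=\theta-\hat\theta$. Given $t=O(q^{-1/2})$, the cluster densities are $1+f_k+t^Ts_k$ under $M_A$ and $1+t^Ts_k$ under $\pi$, up to negligible errors. By Theorem 1, the marginal law of $\theta$ contributes $h^TJt-h^TJh/2+o_P(1)$ to the log-likelihood ratio. Adding the difference of the two expansions (16), and using contiguity, gives

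$$\log\frac{dM_A}{d\pi}=A-\tfrac12\|A\|^2+o_P(1)\qquad\text{under }\pi . \tag{18}$$

By Le Cam's third lemma (van der Vaart, 1998), given $t$, the statistic $A$ is asymptotically $N(t^TJh,\sum_k\|f_k\|_2^2)$. So $A$ is asymptotically $N(0,\|A\|^2)$ under $\pi$, and the ratios in (18) are uniformly integrable.

Now let $A\in\mathcal H_1$. The ratio in (18) is then close in $L^1(\pi)$ to a function of $\eta$. This proves the formula for the distance, and also shows that $M_A\approx M_A^1(d\eta)\,\pi(dv,d\tau\mid\eta)$. By (17), step 1 turns $M_A^1$ into a law close to $M_{P_2A}^2$. In the same way, step 2 turns $M_B^2$ into a law close to $M_{P_1B}^1$, for regular $B\in\mathcal H_2$. This proves the lemma for Algorithm 1.

For Algorithm 2, let $Q$ be the Haar step and $B=P_2^*A$. We must show that $M_{P_2A}^2Q\approx M_B^2$. Given $\delta$, the density of $v_k$ under $M_A$ is, up to negligible errors, obtained from that of $u_k$ by the kernel $\Gamma_\zeta$ with $g=1$. By Lemma 1(b), taking $g=g_t:=1+t/\sqrt q$ adds $tz_k/\sqrt q$ and a negligible error. Hence, uniformly for bounded real $t$, rescaling by $g_t$ sends $M_{P_2A}^2$ to a law close to $M_{P_2A+tZ/\sqrt q}^2$.

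It follows that $M_B^2$ is close to a fixed rescaling of $M_{P_2A}^2$. The output of $Q$ is unchanged by rescaling its input, so $M_{P_2A}^2Q\approx M_B^2Q$. It also follows that rescaling by $g_t$ sends $M_B^2$ and $\pi$ to laws close to $M_{B+tZ/\sqrt q}^2$ and $M_{tZ/\sqrt q}^2$, respectively.

Let $D=dM_B^2/d\pi$. Dividing the likelihood ratios (18) for these last two laws, and using $B\perp Z$, gives

$$D(v/g_t,\tau)=\exp\{B-\tfrac12\|B\|^2+o_P(1)\}=D(v,\tau)+o_P(1). \tag{19}$$

After a Haar step, $\mathrm{RSS}$ has the $\chi_n^2$ law, so it has that law under $\pi$. The random multiplier $g$ is therefore $1+O_P(q^{-1/2})$, and its conditional density is $O_P(\sqrt q)$. Integrating (19) over bounded $t$ gives $D(gv,\tau)-D(v,\tau)\to0$ in probability. By uniform integrability, the convergence also holds in $L^1$. Reversibility of $Q$ now gives $M_B^2Q\approx M_B^2$. ∎

**Lemma 7.** *Take any sequence $\nu\in\mathcal C_R$ and times $m\to\infty$ with $m=O(\log q)$. If $\|A_{m-L}\|=O(1)$ for every fixed $L\ge0$, then*

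$$\|\nu K^m-\pi\|_{\rm TV}=2\Phi(\|A_m\|/2)-1+o(1).$$

*Proof. Step 1: the chain has small defects.* Let $\Xi$ be the set of paths within a small fixed uniform distance of $\bar\xi$. On $\Xi$, the factor in (7) is bounded up to time $T_0$, and is at most some $\alpha<1$ afterwards. Put

$$|\xi-\xi'|_j=\max_{i\le j}\alpha^{(j-i)/2}|\xi_i-\xi_i'| .$$

Use the same noise for all paths. Iterating (7) gives

$$|u_{k,j}[\xi]-u_{k,j}[\xi']|\le\Lambda_{k,j}|\xi-\xi'|_j,\qquad|u_{k,j}[\xi]|\le\Lambda_{k,j}, \tag{20}$$

where the $\Lambda_{k,j}$ are independent over $k$ and have bounded sub-Gaussian norms. The summands of $S_j[\xi]$ are therefore Lipschitz in $|\cdot|_j$, with constants of bounded second moment.

The logarithm of the $\epsilon$-covering number of $\Xi$ in this metric is at most $C\{1+\log^2(1/\epsilon)\}$, uniformly in $j$. Let $\mathbb G_j[\xi]=\sqrt q\,(S_j[\xi]-ES_j[\xi])$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, sections 2.2–2.3) give, uniformly in $j$ and $q$,

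$$\begin{aligned}E\sup_\Xi|\mathbb G_j|&\le C,\\ E\sup_{|\xi-\xi'|_j\le\epsilon}\big|\mathbb G_j[\xi]-\mathbb G_j[\xi']\big|&\le C\epsilon\{1+\log(1/\epsilon)\}\qquad(0<\epsilon<1).\end{aligned} \tag{21}$$

The Markov chain is $(\beta_j,u_j[\xi])$ for the random path defined by $\xi_j=H(S_j[\xi],e_j)$. For a random path, $ES_j[\xi]$ means the deterministic function $ES_j[\cdot]$ evaluated at that path.

Put $Y_j=\sup_\Xi|\mathbb G_j|+\sqrt q|e_j|$, so that $EY_j\le C$. With probability tending to one, $\max_{j\le m}Y_j\le q^{1/4}$. On this event, induction with Lemma 5 shows that the random path stays within $Cq^{-1/4}$ of $\bar\xi$, and that

$$|r_j[\xi]|\le CY_j/\sqrt q\qquad(j\le m). \tag{22}$$

*Step 2: a second chain.* Fix $L$ and put $m_0=m-L-1$. Draw $\delta\sim N(0,J^{-1})$, independently of the noise. We discard the event $|\delta|>q^{-1/4}$, whose probability tends to zero. Define

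$$\xi_j'=\begin{cases}\bar\xi_j,&j\le T_0,\\ \bar\xi_j+(\delta_\tau,0,\delta_\beta),&T_0<j\le m_0,\\ H(S_j[\xi'],e_j),&j>m_0 .\end{cases}$$

From time $m_0$ on, $\eta_j'=(\beta_j',u_j[\xi'])$ is a Markov chain with kernel $K$. We identify its law at time $m_0$.

Given $\delta$, let $D_{k,j}$ be the difference between the densities of $u_{k,j}[\xi']$ and $u_{k,j}[\bar\xi]$. Put $\Delta=(\delta_\beta,\delta_\tau,0,\delta_\beta)$. By Lemma 1(b) and (15), for $T_0+1<j\le m_0$,

$$D_{k,j}=T_k^*T_kD_{k,j-1}+U_k\Delta+O\big\{(\rho^j+|\delta|)(|\delta|+\|D_{k,j-1}\|_2)\big\}.$$

The initial difference is $O(|\delta|)$. The constant control $\hat\zeta+\Delta$ preserves $\pi_k^{\hat\theta+\delta}$. Differentiating this fact shows that $\delta^TE(s_k\mid u)$ is the fixed point of the same recursion without its error term. Since $\|T_k\|\le1-c$ and $m_0\to\infty$,

$$\max_k\|D_{k,m_0}-\delta^TE(s_k\mid u)\|_2=o(|\delta|).$$

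The sequence $A_{m_0}$ is regular, by (15) and the hypothesis. We have thus shown that the law of $\eta'_{m_0}$ is close to $M_{A_{m_0}}^1$. By (14), $\|\mathcal K^{L+1}A_{m_0}-A_m\|\to0$. Applying Lemma 6 a total of $L+1$ times gives

$$\|\mathrm{Law}(\eta_m')-\pi\|_{\rm TV}=2\Phi(\|A_m\|/2)-1+o(1). \tag{23}$$

*Step 3: the chains merge.* By (20), the defects of $\xi'$ are at most $C|\delta|$ up to time $m_0$. Afterwards they satisfy (22). Both paths thus stay within $o_P(1)$ of $\bar\xi$.

For $m_0<j\le m$, the defects of the two paths have the same form, namely

$$H(ES_j+q^{-1/2}\mathbb G_j,\ e_j)-H(ES_j,0).$$

Smoothness of $H$ and the second bound in (21) show that they differ by $o_P(q^{-1/2})$. Apply Lemma 5, increasing $\rho$ to absorb the weights in $|\cdot|_{m-1}$. This gives

$$\sqrt q\,|\xi-\xi'|_{m-1}\le C\rho^L\sum_{j\le m_0}\rho^{m_0-j}\big(Y_j+\sqrt q|\delta|\big)+o_P(1).$$

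The sum has expectation at most $C$, uniformly in $L$. By (20) and the law of large numbers, a bound of the same form holds, with probability tending to one, for

$$\varrho=\big(q|\beta_{m-1}-\beta'_{m-1}|^2+|u_{m-1}[\xi]-u_{m-1}[\xi']|^2\big)^{1/2}.$$

Finally, compare the next draws of $(v,\tau)$. Truncated normal variances are at most one, so the Kullback–Leibler divergence between the two laws of $v$ is at most $C\varrho^2$. For $\tau$, the divergence is $(a+q/2)\kappa(x)$, where $x$ is the ratio of the gamma rates. With probability tending to one, $|u|^2\asymp q$ in both chains. In that case this divergence is also at most $C\varrho^2$ when $\varrho\le1$. Pinsker's inequality yields

$$\limsup_{q\to\infty}\|\nu K^m-\mathrm{Law}(\eta_m')\|_{\rm TV}\le C\rho^L .$$

Combine this with (23), and let $L\to\infty$. ∎

## E Proof of Theorems 3 and 4

Lemma 2(b) bounds the rates away from $0$ and $1$. For $m\ge T$, put $D_m=\sup_{\nu\in\mathcal C_R}\|A_m\|$. By (14),

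$$D_m\le C\lambda^{m-t_q},\qquad D_{m+1}\le(\lambda+C\lambda^m)D_m . \tag{24}$$

*Step 1: an approximate eigenvector spread over many clusters.* We claim that, for each small $\epsilon'>0$, there is $A^\circ\in\mathcal H_1$ with $|A^\circ|=1$ whose components satisfy

$$|\mathcal KA^\circ-\lambda A^\circ|\le C\epsilon',\qquad\max_k\|\chi_k\|_2\le C(\epsilon'),\qquad\|\chi_k\|_\gamma\le C(1+\|\chi_k\|_2). \tag{25}$$

If $\lambda>\lambda_0+\epsilon'$, take a top eigenvector of $\mathcal K$. Then (13) and Lemma 1(b) give (25).

Otherwise, at least $c(\epsilon')q$ clusters have $\|T_k\|^2\ge\lambda_0-\epsilon'$, by C1 and Lemma 1(a). On these clusters, let $\chi_k$ be $c_k$ times a unit top eigenfunction of $T_k^*T_k$, with $|c_k|\le1$. Set the other components, and $h_\beta$, equal to zero.

The requirement $\dot\zeta=0$ imposes at most $p+2$ linear constraints on $(c_k)$. At an extreme point of the resulting polytope, all but at most $p+2$ of the $c_k$ equal $\pm1$. By (13), $\mathcal K$ multiplies each $\chi_k$ by $\|T_k\|^2$ and leaves $h_\beta=0$. After normalization, $|\mathcal KA^\circ-\lambda_0A^\circ|\le C\epsilon'$. This gives $\lambda\ge\lambda_0-C\epsilon'$, and (25) follows.

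The two cases also prove that $\lambda\ge\lambda_0-o(1)$ for each algorithm.

If $w$ has finite support, we can take $A^\circ$ to be an exact eigenvector with bounded components. If $\lambda>\lambda_0$, then (13) shows that the component $\chi_k$ of a top eigenvector depends on $k$ only through $\omega_k$. Each value of $\omega_k$ occurs at least $cq$ times, so the components are bounded. If $\lambda\le\lambda_0$, use the second construction on the clusters with $\|T_k\|^2=\lambda_0$.

*Step 2: a lower bound for $D_m$.* Fix a small $\epsilon>0$, and let $\mathcal E$ be the spectral projection of $\mathcal K$ for $[\lambda-\epsilon,\lambda]$. Choose $\epsilon'$ so that $|A^\circ-\mathcal EA^\circ|\le1/4$. When $w$ has finite support, we take $\epsilon=0$.

Set each $\chi_k$ to zero where $|u|>R$ or $|\chi_k|>R(1+\|\chi_k\|_2)$, and recenter it on $[-R,R]$. By (25) and Hölder's inequality, the resulting element $\tilde A$ satisfies $|\tilde A-A^\circ|\le1/8$ once $R$ exceeds a constant that does not depend on $\epsilon$. Its components are uniformly bounded functions.

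Consider two initial states. The first has $\beta=\hat\beta$, with each $u_k$ distributed as $\pi_k$ conditioned on $[-R,R]$. The second is the first plus $t\tilde A$, for a constant $t>0$ small enough to keep the densities nonnegative. For large $R$, both belong to $\mathcal C_R$, by Hoeffding's inequality. Both have normalized norm at most $\epsilon_1$, which can be made as small as desired by taking $R$ large and then $t$ small.

Let $\Delta_m$ be the difference of the two orbits. Lemma 4 gives

$$\Delta_{m+1}=\mathcal K\Delta_m+O(\epsilon_1\lambda^m|\Delta_m|).$$

Hence $|\Delta_m|\le C\lambda^m|\Delta_0|$, and

$$|\mathcal E\Delta_{m+1}|\ge(\lambda-\epsilon)|\mathcal E\Delta_m|-C\epsilon_1\lambda^{2m}|\Delta_0| .$$

The constants here do not depend on $R$. For small $\epsilon$, the ratio $\lambda^2/(\lambda-\epsilon)$ is bounded away from one. Also $|\mathcal E\Delta_0|\ge|\Delta_0|/2$. Summing the errors gives $|\mathcal E\Delta_m|\ge\frac14(\lambda-\epsilon)^m|\Delta_0|$ when $\epsilon_1$ is small. One of the two orbits has at least half this norm, so

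$$D_m\ge c(\epsilon)\sqrt q\,(\lambda-\epsilon)^m . \tag{26}$$

Let $m^*$ be the first $m\ge T$ with $D_m\le1$. By (24) and (26), $m^*\le t_q+C$ and $m^*=\{1+o(1)\}t_q$. If $w$ has finite support, then $m^*=t_q+O(1)$.

*Step 3: the profile.* Let $j=\lfloor3t_q/4\rfloor$. By (14), uniformly over the starts and over $i\ge j$,

$$\|A_i-\mathcal K^{i-j}A_j\|\le C\sqrt q\,\lambda^{2j}=O(q^{-1/4}).$$

Suppose that $m=\{1+o(1)\}t_q$ and $\|A_m\|\ge c$. The sequence $l\mapsto\|\mathcal K^lA_j\|$ is log-convex, because $\mathcal K$ is self-adjoint. Therefore

$$\frac{\|\mathcal K^{m+1-j}A_j\|}{\|\mathcal K^{m-j}A_j\|}\ge\left(\frac{\|\mathcal K^{m-j}A_j\|}{\|A_j\|}\right)^{1/(m-j)}\ge\big(c\lambda^{t_q-j}\big)^{1/(m-j)}=\lambda-o(1).$$

With (24), this shows that $D_{m+1}=\{\lambda+o(1)\}D_m$ at such times, whenever $D_m$ is bounded away from zero. Since $D_m>1$ for $T\le m<m^*$, we obtain $c\le D_{m^*}\le1$ and

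$$D_{m^*+l}=\lambda^lD_{m^*}+o(1)\qquad\text{for each fixed }l\in\mathbb Z .$$

Define $m_q$ by $\lambda^{m^*-m_q}=D_{m^*}/2$. Then $m_q=m^*+O(1)$. Lemma 7 applies to every sequence of starts at the times $m^*+l$. Taking suprema and using (11), we get

$$d_R(m^*+l)=2\Phi(\lambda^{m^*+l-m_q})-1+o(1)$$

for each fixed $l$. Both $d_R$ and the profile are nonincreasing in time. The profile tends to $1$ as $l\to-\infty$ and to $0$ as $l\to\infty$, uniformly in $q$. The approximation is therefore uniform over all $m\ge0$. This proves Theorem 3 and its counterpart for Algorithm 2.

*Step 4: comparison of the rates.* We return to the separate notation $\lambda$ and $\lambda^*$. Inequality (5) follows from Lemma 2(b) and Step 1. For $A\in\mathcal H_1$,

$$\|P_2^*A\|^2=\|P_2A\|^2-\langle A,Z\rangle^2/\|Z\|^2 .$$

By compactness, the suprema defining both rates are attained. So $\lambda^*=\lambda$ exactly when some top eigenvector of $P_1P_2$ is orthogonal to $Z$. Such an eigenvector always exists if the top eigenspace has dimension at least two. This proves the last statement of Theorem 4. ∎
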